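# A Nearly Tight Approximation Threshold for Maximum Service DAG Flow in Bidirectional Networks under ETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li and Zhang approximate the maximum multi-commodity service DAG flow (MMCF-DAG) to within $1-\epsilon$, in time whose exponent is linear in the treewidth $w$ of the service DAGs. We study what a substantially smaller exponent can achieve in bidirectional networks, where opposite links have equal capacity. Assume the Exponential Time Hypothesis (ETH). For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $w$, no algorithm with running time $O(|I|^{w^{1-\delta}})$ on inputs $I$ approximates the throughput within a factor $c\log w/(\log\log w)^3$. This holds for one commodity with at most $w$ functions, each having its own source and sink. Conversely, we give a randomized polynomial-time $O(\log w)$-approximation for bidirectional networks.**

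## I. Introduction

A computing network executes a service by placing its functions on servers and routing intermediate data between them. When the dependencies form a directed acyclic graph (DAG), the largest sustainable request rate is the optimum of a packing linear program (LP) with one variable for each way of executing a request. Li and Zhang [1] call this problem MMCF-DAG. They obtain a $(1-\epsilon)$-approximation by repeatedly solving a minimum-cost problem, the unconstrained valid mapping problem (UVMP). The running time of each call contains a factor $|V|^{2w+3}$, where $V$ is the set of network nodes and $w$ is the treewidth of the service DAG [2].

This factor is prohibitive for large DAGs, and both [1] and its sequel [3] turn to heuristics there. One might hope to keep a guarantee by accepting, say, a tenth of the optimal throughput in exchange for a running time $f(w)\,\mathrm{poly}(|V|)$ or $|V|^{O(\sqrt w)}$. The NP-completeness theorem of [1] leaves such algorithms possible, because it concerns exact solutions and unbounded treewidth.

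We rule them out under ETH, even in bidirectional networks. In these networks, raising the exponent from a constant to $w^{1-\delta}$ improves the best approximation ratio by at most a factor $O((\log\log w)^3)$.

### A. Related Work

*1) Throughput of in-network computation:* The closest earlier lower bounds are those of Vyavahare *et al.* [4]. They prove MAX SNP-hardness of maximizing the computation rate of a DAG. For a restricted class of schedules, they also exclude polynomial-time constant-factor approximation unless NP has quasi-polynomial algorithms. Their DAGs grow with the input. For minimum-cost embedding, [5] observes that a reduction from Clique gives parameterized hardness of the exact problem. To our knowledge, no parameterized inapproximability bound was known for the throughput.

*2) The 0-extension problem:* With symmetric link prices and free processing, UVMP is the 0-extension problem [6]. For $k$ terminals it has an $O(\log k/\log\log k)$-approximation [7]. Karloff *et al.* [8] proved polylogarithmic hardness, and Chen and Zhu [9] recently obtained almost tight hardness. Lower bounds against polynomial time do not by themselves restrict an algorithm that may spend $f(w)$ time, let alone $|I|^{w^{1-\delta}}$. Our service graph attaches terminals as in [6]. It is inspired by the two-level twisted graphs with which Schwartz and Tur [10] proved an $\Omega(\log^{2/3}k)$ integrality gap. Our algorithm adapts the rounding methods of [11], [12].

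*3) Parameterized and zero-knowledge proof systems:* Guruswami *et al.* [13] and Bafna *et al.* [14] prove almost optimal ETH lower bounds for approximating constraint satisfaction problems (CSPs) with few variables. We borrow their use of vector-valued encodings, the vanishing test of [15], and the neighborhood labels of [16]. Masking by random polynomials comes from zero-knowledge proofs; see [17]. Broadbent and Grilo [18] used locally simulatable proofs to show hardness of a marginal consistency problem. We use that idea to choose link capacities.

### B. Contribution

A lower bound faces two obstacles. First, mappings are unconstrained, so a solution can avoid communication by moving many functions to one node. Second, flows are fractional, so many bad mappings may together carry more than a single good one. Our contributions are as follows.

- We construct a service graph in which every cheap mapping keeps most functions near their intended positions (Lemma 2).
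- We construct a CSP, hard under ETH, in which the local marginals of a random solution can be computed without knowing any solution (Lemma 3). These marginals become link capacities.
- Under ETH, we deduce that exponent $w^{1-\delta}$ forces a loss of $\Omega(\log w/(\log\log w)^3)$ in bidirectional networks (Theorem 1).
- We show that randomized polynomial time suffices for a loss of $O(\log w)$ in bidirectional networks, with both link and computation capacities (Theorem 2).

Section II fixes the model. Section III constructs the service graph, and Section IV proves the lower bound. Section V gives the algorithm, and Section VI concludes. The appendices prove Lemmas 1 and 3.

## II. System Model

### A. Service DAG Flow

We use the model of [1]. A computing network is a directed graph $G=(V,E)$ with positive link capacities $\mu_{uv}$ and computation capacities $\mu_u$. It is *bidirectional* if every link $(u,v)$ has an opposite link with $\mu_{vu}=\mu_{uv}$.

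A commodity has a service DAG whose nodes are functions, service sources and service sinks. Each source feeds one function, each sink is fed by one function, and both are anchored at given network nodes. Every function is reachable from a source. One unit of flow requires $r^i$ units of computation for function $i$ and $\xi^{ij}$ units of traffic for edge $(i,j)$. Treewidth refers to the underlying undirected graph.

**Definition 1** (MMCF-DAG). *A mapping $m$ of a commodity respects the anchors, places each function $i$ at any node $m(i)$, and routes each edge $(i,j)$ on a possibly empty path $m(i,j)$ from $m(i)$ to $m(j)$. A flow assigns nonnegative rates to mappings so that no link or node is loaded beyond its capacity. The maximum total rate is denoted by $\mathrm{OPT}$.*

We assume that every mapping uses some resource, so OPT is finite. Given prices $c_u,c_{uv}\ge0$, UVMP minimizes
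$$\mathrm{cost}(m)=\sum_i r^i c_{m(i)}+\sum_{(i,j)}\xi^{ij}\sum_{(u,v)\in m(i,j)}c_{uv}.$$
Multiplying each capacity constraint by its price and summing gives
$$\mathrm{OPT}\cdot\min_m \mathrm{cost}(m)\le\sum_u c_u\mu_u+\sum_{(u,v)}c_{uv}\mu_{uv}.\tag{1}$$
For the lower bound, an $\alpha$-approximation need only output a number in $[\mathrm{OPT}/\alpha,\mathrm{OPT}]$. We write $|I|$ for the input length, and $\log$ for the base-2 logarithm.

### B. Complexity Assumption

Call a CNF formula *sparse* if each clause has at most three literals and each variable occurs in at most three clauses. By the sparsification lemma [19] and the usual copying of variables, ETH gives a constant $s_0>0$ such that satisfiability of sparse formulas with $N$ clauses cannot be decided in time $O(2^{s_0N})$. Our reduction is deterministic. It therefore also excludes randomized algorithms under randomized ETH.

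## III. A Multi-Scale Service Graph

Fix $\delta\in(0,1)$. In Sections III and IV and in the appendices, hidden constants depend only on $\delta$, and $w$ is sufficiently large. Set
$$d=\lceil 7/\delta\rceil,\qquad h=\lfloor w^{1/(d+1)}\rfloor,\qquad q=\lceil\log^6w\rceil,\qquad \Delta=5q.$$
Let $\beta=2^L$ be the largest power of two not exceeding
$$\frac{\log w}{200(d+1)(\log\log w)^2},$$
and put $n_*=\Delta^{6\beta+1}$. Then $2\le L\le\log\log w$ and $\log(2n_*)\le50\beta\log\log w$, so
$$(2n_*)^L\le\sqrt h.\tag{2}$$

Let $P$ be a simple graph with $h^d\le|V(P)|=O(h^d)$ and all degrees between $1$ and $d^2$. In Section IV it will be the constraint graph of a CSP.

### A. Signed Graphs

A *signed graph* has two bits $a(e),b(e)\in\mathbb Z_2$ on each edge $e$. The *$a$-sum* and *$b$-sum* of a walk add these bits modulo 2. An edge $e=uv$ has four *lifts*
$$\{(u,s,t),\ (v,s+a(e),t+b(e))\},\qquad s,t\in\mathbb Z_2.$$

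We use signed graphs $B_1,\dots,B_L$ with vertex sets $V_1,\dots,V_L$. The graph $B_1$ has $V_1=V(P)$. It consists of the edges of $P$, with both bits zero, and additional *free* edges. For $j\ge2$, the graph $B_j$ has $n_*$ vertices and all its edges are free.

Define a symmetric relation $\sim_j$ on $(V_j\times\mathbb Z_2)\cup\{*\}$. The symbol $*$ is related only to itself. We write $(u,s)\sim_j(v,s')$ if $B_j$ has a walk from $u$ to $v$ with at most $\beta$ steps and $a$-sum $s+s'$.

**Lemma 1.** *The graphs $B_j$ can be chosen simple, each with at least one free edge and maximum degree at most $\Delta$, so that the following hold.*

*(a) Every closed walk with at most $6\beta$ steps has $a$-sum and $b$-sum zero.*

*(b) Let $i\in\{j,j+1\}$ with $i\le L$, and let $F:V_i\times\mathbb Z_2^2\to(V_j\times\mathbb Z_2)\cup\{*\}$ be any map. Call a lift $\{y,z\}$ of a free edge $e$ of $B_i$ accepted if $F(y)=F(z)=*$, or if $F(y)\sim_jF(z)$ through a walk that avoids $e$. If a fraction $1-\varepsilon$ of these lifts is accepted, then independent uniform $y,z\in V_i\times\mathbb Z_2^2$ satisfy*
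$$\Pr[F(y)\not\sim_jF(z)]\le\varepsilon+3/\beta.$$

When $i=j+1$, avoiding $e$ is automatic. Appendix A shows that random free edges have these properties.

### B. The Skeleton

The *skeleton* $\Gamma$ is an undirected graph on
$$X=V_1\times\dots\times V_L\times\mathbb Z_2^{L+1}.$$
A vertex $x$ has positions $x_1,\dots,x_L$ and bits $\kappa_0(x),\dots,\kappa_L(x)$. There are $L+1$ types of edges.

- A type-0 edge moves $x_1$ along an edge of $P$.
- For $j\ge1$, a type-$j$ edge moves $x_j$ along a free edge $e$ of $B_j$, adds $a(e)$ to $\kappa_j$, and adds $b(e)$ to $\kappa_{j-1}$.

All other coordinates stay fixed. A type-$j$ edge has length $2^j$, and $\mathrm{len}(\omega)$ denotes the total length of a walk $\omega$. The graph $\Gamma$ is simple, and (2) gives $|X|=O(h^{d+1/2})\le w$.

For $j\ge1$, a *$j$-line* is obtained by fixing all coordinates except $(x_j,\kappa_j,\kappa_{j-1})$. Its type-$j$ edges are exactly the lifts of the free edges of $B_j$.

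The bit $\kappa_j$ ties level $j$ to level $j+1$. A placement that collapses level $j$ loses this bit, while a placement that follows level $j+1$ needs it. The next lemma uses this conflict to pass control from the longest edges down to the shortest.

**Lemma 2.** *Let $f:X\to X$. For each edge $e=xy$ of $\Gamma$, let $\omega_e$ be a walk between $f(x)$ and $f(y)$. For each $x$, let $\omega_x$ be a walk from $x$ to $f(x)$. Define the uniform averages*
$$K_j=2^{-j}\,\mathbb E_{e\text{ of type }j}\,\mathrm{len}(\omega_e),\qquad K_*=2^{-L}\,\mathbb E_x\,\mathrm{len}(\omega_x),$$
*and let $K=K_*+\sum_{j=0}^LK_j$. Then*
$$\Pr_x\big[\mathrm{dist}_{B_1}(x_1,f(x)_1)>2\beta\big]\le(32K+16L)/\beta.$$

*Proof:* Let $D_j(x)$ be the hop distance in $B_j$ between $x_j$ and $f(x)_j$. Choose $\rho$ uniformly from $\{\beta+1,\dots,2\beta\}$, and call $x$ *$j$-home* if $D_j(x)\le\rho$. Fix $1\le j<L$. Let $T_j$ be the set of vertices that are $(j+1)$-home but not $j$-home. We show that $T_j$ is small.

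**Good edges.** Consider an edge $e=xy$ of type $i\in\{j,j+1\}$. Let $N_e$ count the steps of $\omega_e$ that move position $j$ or $j+1$. Each such step has length at least $2^{j-1}$, so $N_e\le4\cdot2^{-i}\mathrm{len}(\omega_e)$.

Call $e$ *good* if $N_e\le\beta$ and its endpoints agree both on being $j$-home and on being $(j+1)$-home. By the triangle inequality,
$$|D_j(x)-D_j(y)|+|D_{j+1}(x)-D_{j+1}(y)|\le N_e+1,$$
where two infinite distances count as equal. Thus $e$ fails to be good with probability at most $(2N_e+1)/\beta$. The fraction $\varepsilon_i$ of type-$i$ edges that are not good therefore satisfies
$$\mathbb E_\rho\,\varepsilon_i\le(8K_i+1)/\beta.\tag{3}$$

**Two auxiliary maps.** For $x\in T_j$, let $\tau(x)$ be the $b$-sum of a shortest path from $x_{j+1}$ to $f(x)_{j+1}$ in $B_{j+1}$. Define
$$F(x)=\big(f(x)_j,\ \kappa_j(f(x))+\tau(x)\big),$$
$$F'(x)=\big(f(x)_j,\ \kappa_j(f(x))+\tau(x)+\kappa_j(x)\big).$$
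Outside $T_j$, both maps equal $*$.

A good edge has either both endpoints or neither in $T_j$. Let $e=xy$ be good with $x,y\in T_j$. The walk $\omega_e$ projects to a walk in $B_j$ with $a$-sum $s_a$, and to a walk in $B_{j+1}$ with $b$-sum $s_b$. By the definition of $\Gamma$,
$$\kappa_j(f(x))+\kappa_j(f(y))=s_a+s_b.$$
In $B_{j+1}$, consider the closed walk through $x_{j+1}$, $f(x)_{j+1}$, $f(y)_{j+1}$ and $y_{j+1}$. It has at most $2\beta+\beta+2\beta+1\le6\beta$ steps. Lemma 1(a) gives
$$\tau(x)+s_b+\tau(y)=\begin{cases}0,& e\text{ has type }j,\\ \kappa_j(x)+\kappa_j(y),& e\text{ has type }j+1.\end{cases}$$

If $e$ has type $j$, the bits of $F(x)$ and $F(y)$ thus differ by $s_a$, and the projected walk shows $F(x)\sim_jF(y)$. This walk avoids the edge of $B_j$ underlying $e$. Otherwise it would visit $x_j$, giving $D_j(x)\le\beta$, contrary to $x\in T_j$. If $e$ has type $j+1$, the same calculation gives $F'(x)\sim_jF'(y)$.

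Hence every good type-$j$ edge is accepted for $F$, and every good type-$(j+1)$ edge is accepted for $F'$.

**Bounding $T_j$.** Choose $x$ uniformly, $z$ uniformly on its $j$-line, and $z'$ uniformly on its $(j+1)$-line. Let $\bar x$ be $x$ with $\kappa_j$ flipped. It lies on both lines. Apply Lemma 1(b) on every line and average. Except with probability $2\varepsilon_j+2\varepsilon_{j+1}+12/\beta$, we obtain
$$F(x)\sim_jF(z)\sim_jF(\bar x),\qquad F'(x)\sim_jF'(z')\sim_jF'(\bar x).\tag{4}$$

If $x\in T_j$, then (4) gives two walks from $f(x)_j$ to $f(\bar x)_j$, each with at most $2\beta$ steps. Their $a$-sums differ by $\kappa_j(x)+\kappa_j(\bar x)=1$, contradicting Lemma 1(a). So (4) fails whenever $x\in T_j$, and (3) yields
$$\Pr_{\rho,x}[x\in T_j]\le16(K_j+K_{j+1}+1)/\beta.$$

Finally, $\mathbb E_xD_L(x)\le K_*$, so at most a fraction $K_*/\beta$ of the vertices is not $L$-home. A vertex with $D_1(x)>2\beta$ is either not $L$-home or belongs to some $T_j$. Summing these bounds proves the lemma. ∎

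## IV. Lower Bound for MMCF-DAG

**Theorem 1.** *Assume ETH. For every $\delta\in(0,1)$ there are $c>0$ and $w_0$ such that, for every integer $w\ge w_0$, no algorithm with running time $O(|I|^{w^{1-\delta}})$ approximates MMCF-DAG within a factor*
$$\frac{c\log w}{(\log\log w)^3}$$
*on bidirectional networks with one commodity of at most $w$ functions. In particular, this holds for service DAGs of treewidth at most $w$.*

The constant in the running time may depend arbitrarily on $w$.

### A. A CSP with Computable Marginals

A CSP on $P$ gives each vertex a finite set of labels and each edge a set of allowed label pairs. A labeling of $U\subseteq V(P)$ is *satisfying* if it obeys all constraints inside $U$.

**Lemma 3.** *There are constants $C,\gamma>0$, depending only on $d$, and a graph $P$ as in Section III, depending only on $d$ and $h$, with the following property. Let $\Psi$ be a sparse formula with $N$ clauses, where $N$ is large in terms of $h$. In time $2^{Ch^{5-d}N}$, one can construct a CSP on $P$ and list, for each set $U$ of at most $h$ vertices, all labelings of $U$ and a rational probability distribution $\mathcal D_U$ on them. Moreover:*

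*(a) If $\Psi$ is satisfiable, some distribution on satisfying labelings of $P$ has marginal $\mathcal D_U$ on every such $U$.*

*(b) If $\Psi$ is unsatisfiable, every labeling of $P$ violates at least a fraction $\gamma$ of the constraints.*

Appendix B contains the proof.

### B. Construction of the Instance

Build $\Gamma$ from this graph $P$. For $x\in X$, let $U_x$ be the ball of radius $3\beta$ around $x_1$ in $B_1$. By (2), $|U_x|\le\Delta^{3\beta+1}\le h/2$. If some $U_x$ has no satisfying labeling, then $\Psi$ is unsatisfiable and we stop.

**Service DAG.** The functions are the vertices of $\Gamma$, each with $r^x=1$. Orient the edges of $\Gamma$ according to any linear order of $X$. Give all type-$j$ edges the same scaling factor, chosen so that their total is $2^{-j}$. Each function $x$ has a source and a sink, both anchored at a node $t_x$. Its ingress and egress edges have scaling factor $\xi_*=1/(\beta|X|)$.

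**Computing network.** The nodes are the $t_x$ and the pairs $(x,\sigma)$, where $\sigma$ is a satisfying labeling of $U_x$. Each node has computation capacity $|X|$. The following links are present in both directions, except that links of capacity zero are omitted.

- For each edge $e=xy$ of $\Gamma$, join $(x,\sigma)$ to $(y,\sigma')$ whenever $\sigma$ and $\sigma'$ agree on $U_x\cap U_y$. The capacity is $\xi^e\,\mathcal D_{U_x\cup U_y}(\sigma\cup\sigma')$.
- Join $t_x$ to $(x,\sigma)$ by an *access link* of capacity $\xi_*\mathcal D_{U_x}(\sigma)$.

### C. Proof of Theorem 1

**Satisfiable formulas.** A satisfying labeling $\sigma$ of $P$ defines a mapping that places $x$ at $(x,\sigma|_{U_x})$ and routes each edge over a single link. Give this mapping a rate equal to the probability of $\sigma$ in Lemma 3(a). Every link used is then loaded exactly to its capacity, and no node is overloaded. Hence $\mathrm{OPT}\ge1$.

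**Unsatisfiable formulas.** Price the links above type-$j$ edges at $2^j$, the access links at $\beta$, and computation at zero. Since each $\mathcal D_U$ has total mass one, the right side of (1) is at most $2L+4$. We show that every mapping $m$ has cost $\Omega(\beta)$.

Project the network to $\Gamma$ by sending both $(x,\sigma)$ and $t_x$ to $x$. The placement projects to a map $f:X\to X$. The dependency paths project to walks $\omega_e$, and the ingress paths project to walks $\omega_x$. Each walk is no longer than the price of its path, so $K\le\mathrm{cost}(m)$ in Lemma 2.

Associate an arbitrary satisfying labeling of $U_x$ with each $t_x$, so that every network node carries a labeling. Let $\mathrm{val}(x)$ be the label that node $m(x)$ gives to $x_1$. If $x_1\notin U_{f(x)}$, choose this label arbitrarily.

Consider a type-0 edge $xy$ such that $\mathrm{dist}_{B_1}(x_1,f(x)_1)\le2\beta$ and its path has price less than $\beta$. The path uses no access link and has at most $\beta-1$ links. The ball of every node on it therefore contains both $x_1$ and $y_1$. Consecutive nodes agree on these two labels, and each carries a satisfying labeling. Thus $(\mathrm{val}(x),\mathrm{val}(y))$ obeys the constraint on $x_1y_1$. This also holds when the path is empty.

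The type-0 edges form disjoint copies of $P$. By Lemma 3(b), val violates at least a fraction $\gamma$ of them. At most a fraction $\mathrm{cost}(m)/\beta$ of them have paths of price at least $\beta$. By the degree bounds on $P$, a vertex set of density $p$ meets at most a fraction $2d^2p$ of them. Lemma 2 now gives
$$\gamma\le\frac{\mathrm{cost}(m)}{\beta}+2d^2\,\frac{32\,\mathrm{cost}(m)+16L}{\beta}.$$
Since $L=\log\beta$, it follows that $\mathrm{cost}(m)=\Omega(\beta)$. By (1),
$$\mathrm{OPT}=O(L/\beta)=O\big((\log\log w)^3/\log w\big).$$
For small enough $c$, the approximation in Theorem 1 therefore decides whether $\Psi$ is satisfiable.

**Complexity analysis.** For fixed $w$, the graphs $B_j$ do not depend on $\Psi$ and can be built into the reduction. The construction time and $|I|$ are $2^{O(h^{5-d}N)}$ for large $N$. Since $w=O(h^{d+1})$ and $\delta(d+1)\ge7$,
$$|I|^{w^{1-\delta}}\le2^{O(h^{6-\delta(d+1)}N)}\le2^{O(N/h)}.$$
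The constant in the exponent depends only on $\delta$. For large $w$, the total time is $O(2^{s_0N})$, contradicting ETH. ∎

**Remark 1.** *In the satisfiable case, the mappings above have cost $L+3$. Theorem 1 therefore also holds for UVMP with symmetric link prices and free processing, that is, for 0-extension with at most $w$ nonterminal vertices.*

## V. Polynomial-Time Approximation for MMCF-DAG

**Theorem 2.** *There is a randomized polynomial-time algorithm with the following guarantee. On a bidirectional network with any number of commodities, all of treewidth at most $w$ for some $w\ge2$, it returns with high probability a flow of value $\Omega(\mathrm{OPT}/\log w)$.*

We use a consequence of the padded decomposition theorem of Filtser *et al.* [20]. Given a graph of treewidth at most $w$, edge lengths $\ell_e\ge0$ and $R>0$, one can sample in polynomial time a vertex partition with two properties. Vertices in the same part are at distance at most $R$, and each edge $e$ is cut with probability $O(\ell_e\log w/R)$. A tree decomposition of width polynomial in $w$ suffices, and [21] computes one in polynomial time.

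### A. Approximating UVMP

**Lemma 4.** *If $c_{uv}=c_{vu}$ for all links and the treewidth is at most $w$, one can sample in polynomial time a mapping whose expected cost is $O(\log w)$ times the minimum.*

*Proof:* Let dist be the network distance under the link prices. Solve the LP that chooses a distribution $\pi_i$ on $V$ for each DAG node $i$, and a coupling of $\pi_i$ and $\pi_j$ for each edge $(i,j)$. Anchored nodes receive point masses. The objective is
$$\sum_i r^i\,\mathbb E_{u\sim\pi_i}c_u+\sum_{(i,j)}\xi^{ij}\ell_{ij},$$
where $\ell_{ij}$ is the expected distance under the coupling. Pairs at infinite distance are forbidden, so each $\pi_i$ lies in one component of $G$. This LP relaxes UVMP. Let $\ell(i,j)$ be the undirected distance in the service graph under the lengths $\ell_{ij}$.

Let $z_i\in V$ minimize $\mathbb E_{u\sim\pi_i}\mathrm{dist}(u,z_i)$, and let $A_i$ be the minimum. The triangle inequality gives
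$$|A_i-A_j|\le\ell(i,j),\qquad \mathrm{dist}(z_i,z_j)\le A_i+A_j+\ell(i,j).\tag{5}$$
At least half the mass of $\pi_i$ lies within distance $2A_i$ of $z_i$. That ball therefore contains a node of price at most $2\mathbb E_{\pi_i}c_u$.

Sources and sinks stay at their anchors. Place each function with $A_i=0$ at the cheapest node at distance zero from $z_i$. For the others, choose one uniform $\theta\in[0,1)$ and round each $A_i$ up to the nearest scale of the form $2^{\theta+k}$, $k\in\mathbb Z$. For each scale $R$ that occurs, sample a partition of the service graph with diameter bound $R$. A *group* consists of the functions of scale $R$ in one part. Pick a member $i_0$, and place the whole group at the cheapest node within distance $5R$ of $z_{i_0}$.

By (5), each member $i$ has $\mathrm{dist}(z_i,z_{i_0})\le3R$. The searched ball thus contains the ball of radius $2A_i$ around $z_i$, so the processing cost is at most twice its LP value. Also, $\mathrm{dist}(m(i),z_i)\le8R\le16A_i$.

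Route all edges on shortest paths. For adjacent $i,j$ with $A_i\ge A_j$, (5) gives
$$\mathrm{dist}(m(i),m(j))\le34A_i+\ell_{ij}.$$
This is $O(\ell_{ij})$ if $\ell_{ij}\ge A_i/2$. Otherwise $A_j>A_i/2$, and the two scales differ with probability $\log(A_i/A_j)\le3\ell_{ij}/A_i$. Given equal scales, the partition separates $i$ and $j$ with probability $O(\ell_{ij}\log w/A_i)$. If neither event occurs, then $m(i)=m(j)$. The expected distance is therefore $O(\ell_{ij}\log w)$. ∎

### B. Proof of Theorem 2

We apply multiplicative weights as in [22]. Treat each pair of opposite links as one resource of capacity $\mu_{uv}$, shared by both directions. Flows remain feasible for the original network, and the new optimum satisfies $\mathrm{OPT}'\ge\mathrm{OPT}/2$. Discard commodities that have no mapping. Let $J$ be the number of resources. The cases $J=1$ and $\mathrm{OPT}=0$ are trivial.

Start with weight 1 on every resource, and let $W$ denote the total weight. Repeat the following steps until $W\ge J^2$.

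1. Price each resource at its weight divided by its capacity. By repeating Lemma 4 for every commodity, find with high probability a mapping within a factor $\alpha=O(\log w)$ of the cheapest.
2. Add the largest rate $\lambda$ that this mapping alone can carry.
3. Multiply each weight by $1+g$, where $g\in[0,1]$ is the fraction of that resource used in step 2.

By (1), an iteration increases $W$ by at most $\lambda\alpha W/\mathrm{OPT}'$. The total added rate is therefore at least $\mathrm{OPT}'\ln J/\alpha$. Every final weight is at most $2J^2$. Since $1+g\ge2^g$, dividing all rates by $\log(2J^2)$ gives a feasible flow, of value $\Omega(\mathrm{OPT}/\alpha)$. Each iteration doubles some weight, so there are at most $J\log(2J^2)$ iterations. ∎

## VI. Conclusion

Under ETH, the exponent $O(w)$ in the algorithm of Li and Zhang cannot be reduced to $w^{1-\delta}$ without a nearly logarithmic loss of throughput. In bidirectional networks, randomized polynomial time already achieves a logarithmic loss. The factor $(\log\log w)^3$ between the two bounds remains open. The lower bound is asymptotic in $w$ and uses many sources and sinks, so it does not determine the best ratio for services with one input and one output.

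## Appendix A: Proof of Lemma 1

Choose $B_1,\dots,B_L$ in order. At level $i$, put $n=|V_i|$, so that $n_*\le n\le w$. Sample $M=qn$ independent signed edges $e_1,\dots,e_M$, with uniform endpoints and bits. Include $P$ if $i=1$. By Chernoff's bound, the maximum degree is at most $\Delta$ with probability $1-o(1)$.

**Short cycles.** Let $Z_0$ index the sampled edges that lie on cycles of length at most $6\beta$. Loops and parallel pairs count as cycles. If the graph without $e_t$ has maximum degree at most $\Delta$, the conditional probability that $t\in Z_0$ is at most $\Delta^{6\beta}/n$. We have $M\Delta^{6\beta}/n\le n/5$. By Markov's inequality, the degree bound and $|Z_0|\le n$ both hold with probability at least $4/5-o(1)$.

Delete the edges indexed by $Z_0$ to obtain $B_i$. In a closed walk with at most $6\beta$ steps, the edges used an odd number of times decompose into cycles of at most that length. These cycles contain no free edge, which proves (a).

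**Sampling.** Consider (b) with $j=i$. Fix a map $F$ and an index set $Z$ with $|Z|\le n$. Let $S$ be an index set of size $s=\lfloor M/\beta^2\rfloor$. Define $\sim^S$ like $\sim_i$, but in the sampled graph with the edges indexed by $S\cup Z$ removed. Let

- $p_S$ be the probability that $F(y)\sim^SF(z)$ for independent uniform $y,z$;
- $\hat p_S$ be the fraction of lifts $\{y,z\}$ of the edges $e_t$, $t\in S$, with $F(y)\sim^SF(z)$.

A random lift of a random signed edge is a uniform pair. Conditioned on the edges outside $S$, the quantity $\hat p_S$ is thus an average of $s$ independent variables in $[0,1]$, each with mean $p_S$. Hoeffding's lemma gives
$$\mathbb E\,e^{\lambda(\hat p_S-p_S)}\le e^{\lambda^2/(8s)}.$$
As in [23], Jensen's inequality transfers this bound to the average of $\hat p_S-p_S$ over all $S$. Taking $\lambda=4s/\beta$ gives
$$\Pr\big[\mathbb E_S(\hat p_S-p_S)>1/\beta\big]\le e^{-2s/\beta^2}\le e^{-n\log^2w}.$$
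There are at most $(2w+1)^{4n}(M+1)^n=e^{O(n\log w)}$ pairs $(F,Z)$. With probability $1-o(1)$, all of them satisfy $\mathbb E_S\hat p_S\le\mathbb E_Sp_S+1/\beta$.

Now take $Z=Z_0$. The graph defining $\sim^S$ is a subgraph of $B_i$, so $p_S\le\Pr[F(y)\sim_iF(z)]$. To bound $\mathbb E_S\hat p_S$, first choose a uniform index $t$ and a lift of $e_t$, and then a uniform $S$ containing $t$. With probability at least $1-1/q-\varepsilon$, the edge survives and the lift is accepted. Its witnessing walk, if one is needed, uses at most $\beta$ edges and avoids $e_t$. Each other index belongs to $S$ with probability at most $1/\beta^2$. Hence
$$\mathbb E_S\hat p_S\ge1-\varepsilon-2/\beta,$$
which proves (b) for $j=i$.

For $j=i-1$, repeat the argument with the already fixed relation $\sim_{i-1}$ in place of $\sim^S$. All required events hold together with positive probability. ∎

## Appendix B: Proof of Lemma 3

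Take a prime field $\mathbb F$ of size $\Theta(h)$ with disjoint subsets $H$ and $A$, where $|H|=h$ and $|A|=100dh$. For polynomials on $\mathbb F^d$, *degree* means degree in each coordinate. Lines, planes and flats are axis-parallel. Put $Z_k(p)=\prod_{c\in H}(p_k-c)$. We use two facts.

**Vanishing.** A polynomial that vanishes on $H^d$ equals $\sum_kZ_kU_k$ for polynomials $U_k$ of no larger degree. This follows by dividing successively by $Z_1,\dots,Z_d$.

**Tensor testing.** For each $d\ge3$ there is $\eta_d>0$ with the following property. Let $\mathcal C$ be a linear code of relative distance at least $1/2$ over any finite field. For every table $T$, the average relative distance of its plane restrictions from $\mathcal C^{\otimes2}$ is at least $\eta_d$ times the relative distance of $T$ from $\mathcal C^{\otimes d}$. This is Viderman's robustness theorem for the hyperplane test [24], applied in dimensions $d,d-1,\dots,3$.

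### A. Arithmetization

Spread the variables and clauses of $\Psi$ evenly over $H^d$. Each occurrence of a variable requires a wire to its clause. For each pair of endpoints $u,v$, divide their wires as evenly as possible among all intermediate points $z\in H^d$. Route from $u$ to $z$, and then from $z$ to $v$, by changing coordinates in the order $1,\dots,d$.

After $k$ steps of the first half, a given point can be reached from $h^k$ origins. Each sends it a fraction $h^{-k}$ of its $O(N/h^d)$ wires, up to rounding. The second half is counted in the same way from the destinations. Rounding adds at most $h^{3d}$ wires per point and step. For large $N$, every point is therefore visited $O(N/h^d)$ times.

Introduce an unknown for each variable and each visit. Impose equalities along the wires, the equation $y(y-1)=0$ for each variable, and an equation of total degree at most 3 for each clause. After padding, each $u\in H^d$ holds $R=O(N/h^d)$ unknowns and a vector $\Phi_u$ of $R$ equations. These involve only unknowns at the points $u^{k\leftarrow c}$, obtained by replacing coordinate $k$ with $c\in H$. The system is solvable exactly when $\Psi$ is satisfiable.

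For a polynomial map $Y:\mathbb F^d\to\mathbb F^R$, define
$$\mathcal E_Y(p)=\sum_{u\in H^d}\chi_u(p)\,\Phi_u\big((Y(p^{k\leftarrow c}))_{k,c}\big),$$
where $\chi_u$ is the Lagrange basis polynomial of $u$, of degree less than $h$. Then $\deg\mathcal E_Y\le h+3\deg Y$. The restriction $Y|_{H^d}$ solves the system exactly when $\mathcal E_Y$ vanishes on $H^d$. This is certified by an identity
$$\mathcal E_Y=\sum_{k=1}^dZ_kQ_k.\tag{6}$$
Checking (6) at $p$ requires only the restrictions of $(Y,Q_1,\dots,Q_d)$ to the $d$ lines through $p$.

### B. The CSP and Its Soundness

All labels consist of polynomials of degree at most $12h$ with values in $\mathbb F^{(d+1)R}$. The graph $P$ has two kinds of vertices.

- Each $p\in A^d$ is a vertex. Its label gives one polynomial on each line through $p$. These must agree at $p$ and satisfy (6) there.
- Each pair $(\pi,p)$, where $\pi$ is a plane through $p\in A^d$, is a vertex. Its label is a polynomial on $\pi$.

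Join $p$ to $(\pi,p)$ and require agreement on their two common lines. For each $\pi$, connect its $|A|^2$ copies by a simple 3-regular expander of equality constraints, as in the standard degree reduction [16]. The graph has the size and degrees required in Section III.

Suppose a labeling violates a fraction $\varepsilon$ of the constraints. Give each plane the most frequent label among its copies. Every other label occupies at most half of the copies, so expansion bounds the dissenting copies by a constant times the violated equalities. Thus the point and plane labels agree for all but a fraction $O(\varepsilon)$ of the pairs $(\pi,p)$.

Let $T(p)$ be the value at $p$ specified by the label of $p$. Identify $\mathbb F^{(d+1)R}$ with an extension field of $\mathbb F$, and apply tensor testing to the Reed–Solomon code of degree at most $12h$ on $A$. The table $T$ is $O(\varepsilon)$-close to a polynomial tuple $(Y,Q_1,\dots,Q_d)$ of degree at most $12h$.

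Distinct plane labels differ on at least half the grid points of their plane. Hence all but a fraction $O(\varepsilon)$ of the planes carry the restriction of this tuple. The same then holds for the point labels, since each line through $p$ lies in one of the $\binom d2$ planes through $p$.

If $\varepsilon$ is below a suitable constant $\gamma$, then (6) holds on at least half of $A^d$. Its two sides have total degree at most $37dh<|A|/2$. By the Schwartz–Zippel lemma, (6) is an identity, so $\Psi$ is satisfiable. This proves (b).

### C. Computing the Marginals

Suppose the system has a solution $y:H^d\to\mathbb F^R$. Choose $Y$ uniformly among its extensions of degree at most $3h$. Then $\mathcal E_Y=\sum_kZ_kU_k$ with $\deg U_k\le10h$. Choose $(Q_k)$ uniformly among the solutions of (6) of degree at most $12h$. The restrictions of this tuple form a random satisfying labeling of $P$.

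Fix a set $U$ of at most $h$ vertices. They involve at most $h$ points of $A^d$, which we call *marked*. Let $\lambda_k$ be a univariate polynomial of degree less than $2h$ that equals 1 on $H$ and 0 on the $k$th coordinates of the marked points. Put $\Lambda(p)=\prod_k\lambda_k(p_k)$. Since $d\ge4$, the polynomial $\Lambda$ vanishes on every three-dimensional flat through a marked point. It equals 1 on $H^d$, so we can write
$$1-\Lambda=\sum_kZ_k\Lambda_k,\qquad\deg\Lambda_k<2h.$$

**The distribution of $Y$.** Let $Y_0$ be uniform among all polynomial maps of degree at most $3h$. Let $Y_1$ be the interpolant of $y-Y_0$ on $H^d$, of degree less than $h$. The map $Y_0\mapsto Y_0+\Lambda Y_1$ is an affine projection onto the extensions of $y$, so its output is distributed as $Y$. It changes no value on the three-dimensional flats through marked points. On these flats, $Y$ and $Y_0$ therefore have the same joint distribution.

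**The distribution of $(Q_k)$.** Given $Y$, the polynomials $\Lambda_k\mathcal E_Y+\Lambda U_k$ solve (6) and have degree at most $12h$. We may thus sample
$$Q_k=\Lambda_k\mathcal E_Y+\Lambda U_k+S_k,$$
where $(S_k)$ is independent of $Y$ and uniform among the solutions of $\sum_kZ_kS_k=0$ of degree at most $12h$. On every plane through a marked point, this reduces to
$$Q_k=\Lambda_k\mathcal E_Y+S_k.\tag{7}$$
The restriction of $\mathcal E_Y$ to such a plane is determined by $Y$ on the three-dimensional flats containing it.

Now define $\mathcal D_U$ for any formula as follows. Sample $Y_0$ on the flats and, independently, $(S_k)$ on the planes. Apply (7) with $Y_0$ in place of $Y$, and read off the labels of $U$. These are legal labels because $\sum_kZ_k\Lambda_k=1$ at the marked points. The definition uses no solution, and for satisfiable $\Psi$ it gives exactly the marginal of the random labeling above. This proves (a).

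**Running time.** The two sampled restrictions are uniform on the images of explicit linear maps, and these images have dimension $O(h^4R)$. Gaussian elimination followed by enumeration computes $\mathcal D_U$ exactly in time
$$\mathrm{poly}(N)\cdot|\mathbb F|^{O(h^4R)}\le2^{O(h^{5-d}N)}.$$
The same bound covers listing the constraints and all labelings of $U$. The number of sets $U$ does not depend on $N$. ∎

## References

[1] P. Li and J. Zhang, "Approximation algorithms for the maximum multi-commodity service DAG flow," IFIP, 2026.

[2] M. Rost, E. Döhne, and S. Schmid, "Parametrized complexity of virtual network embeddings: Dynamic & linear programming approximations," *Comput. Commun. Rev.*, vol. 49, no. 1, 2019.

[3] P. Li, J. Zhang, J. Llorca, X. Fu, X. Cheng, and C. Chen, "Throughput-optimal control of distributed computing networks for service DAGs," arXiv:2611.05007, 2026.

[4] P. Vyavahare, N. Limaye, A. A. Diwan, and D. Manjunath, "On the maximum rate of networked computation in a capacitated network," arXiv:1507.04234, 2015.

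[5] P. Vyavahare, N. Limaye, and D. Manjunath, "Optimal embedding of functions for in-network computation: Complexity analysis and algorithms," arXiv:1401.2518, 2014.

[6] G. Călinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.*, vol. 34, no. 2, 2005.

[7] J. Fakcharoenphol, C. Harrelson, S. Rao, and K. Talwar, "An improved approximation algorithm for the 0-extension problem," in *Proc. SODA*, 2003.

[8] H. Karloff, S. Khot, A. Mehta, and Y. Rabani, "On earthmover distance, metric labeling, and 0-extension," in *Proc. STOC*, 2006.

[9] Q. Chen and W. Zhu, "Almost tight hardness of approximation for 0-extension," arXiv:2611.33928, 2026.

[10] R. Schwartz and N. Tur, "The metric relaxation for 0-extension admits an $\Omega(\log^{2/3}k)$ gap," in *Proc. STOC*, 2021.

[11] A. Archer, J. Fakcharoenphol, C. Harrelson, R. Krauthgamer, K. Talwar, and É. Tardos, "Approximate classification via earthmover metrics," in *Proc. SODA*, 2004.

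[12] J. R. Lee and A. Naor, "Extending Lipschitz functions via random metric partitions," *Invent. Math.*, vol. 160, 2005.

[13] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu, "Almost optimal time lower bound for approximating parameterized Clique, CSP, and more, under ETH," arXiv:2404.08870, 2024.

[14] M. Bafna, Karthik C. S., and D. Minzer, "Near optimal constant inapproximability under ETH for fundamental problems in parameterized complexity," in *Proc. STOC*, 2025.

[15] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Comput.*, vol. 38, no. 2, 2008.

[16] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, no. 3, 2007.

[17] T. Gur, J. O'Connor, and N. Spooner, "A zero-knowledge PCP theorem," in *Proc. STOC*, 2025.

[18] A. Broadbent and A. B. Grilo, "QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge," *SIAM J. Comput.*, vol. 51, no. 4, 2022.

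[19] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, no. 4, 2001.

[20] A. Filtser, T. Friedrich, D. Issac, N. Kumar, H. Le, N. Mallek, and Z. Zeif, "Optimal padded decomposition for bounded treewidth graphs," arXiv:2407.12230, 2024.

[21] U. Feige, M. Hajiaghayi, and J. R. Lee, "Improved approximation algorithms for minimum weight vertex separators," *SIAM J. Comput.*, vol. 38, no. 2, 2008.

[22] N. Garg and J. Könemann, "Faster and simpler algorithms for multicommodity flow and other fractional packing problems," *SIAM J. Comput.*, vol. 37, no. 2, 2007.

[23] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[24] M. Viderman, "A combination of testability and decodability by tensor products," *Random Struct. Algorithms*, vol. 46, no. 3, 2015.
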